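# The Entanglement-Assisted Capacity of Single-Server Pliable Private Information Retrieval With Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract**—In pliable private information retrieval with unidentified side information (PPIR-USI), a server stores $\mu_i$ messages of class $i$ and a user holds $k_i$ of them. She wants a new message from one class without revealing the class or which messages she holds. Obead, Lin, and Rosnes found the capacity of classical linear schemes to be $1/\sum_i\min\{k_i+1,\mu_i-k_i\}$. We consider one-round protocols with a classical query and quantum resources. For fixed class sizes, long messages, and vanishing error, we prove that the same formula is the capacity with a quantum answer, and also with a classical answer and unlimited entanglement. The two resources together double it.

The restriction to fixed class sizes is essential. Suppose that messages take $N$ values, the list of message labels is public, and $\mu_i\ge k_iN$. Then a zero-error protocol downloads at most $\log_2(N\mu_i)$ qubits per class, which can be exponentially less than any classical zero-error protocol needs. For fixed $N\ge3$, the side information density $1/N$ is a sharp threshold for this gain. Our converse also shows that the distance-$j$ Hamming graph of fixed length $\mu$ over $N$ symbols has quantum chromatic number $\Theta(N^{\min\{j,\mu-j+1\}})$ as $N\to\infty$.

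**Index Terms**—Capacity, entanglement, pliable index coding, private information retrieval, quantum chromatic number, side information.

## I. Introduction

A subscriber to a content service often wants something new of a given type, and would prefer that the provider not learn the type. Pliable private information retrieval (PPIR) models such flexible demands [2]. Obead, Lin, and Rosnes [1] gave the user side information and required the retrieved message to lie outside it. They characterized the linear capacity for one server and unidentified side information, and found that side information is a burden. In a large class, a user who holds $k_i$ messages downloads $k_i+1$ to be sure of a new one. Identifiable side information was later studied in [3].

The problem is closely tied to pliable index coding [4]. For a single class, Liu and Tuninetti [5] proved the corresponding bound for nonlinear classical codes. The converses of [1] and [5] both start by assigning to every possible side information set the message that it decodes. They then analyze this assignment combinatorially.

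We ask whether the penalty for side information survives quantum communication. For a fixed demand, a reliable decoder barely disturbs a quantum answer, so decoders can be run one after another and classical chain arguments carry over. Pliability breaks this reasoning. The index of the retrieved message may be a random measurement outcome, and different side information sets may use incompatible measurements. The assignment on which the classical converses rest then need not exist. To our knowledge, neither PPIR nor pliable index coding has been studied in this setting.

As in quantum PIR [7], we consider one round with a classical query. We prove three results.

- **Capacity (Theorem 1).** For fixed class sizes and long messages, we determine the capacity with quantum answers, with entanglement, and with both. The converse allows arbitrary encoders and measurements, vanishing error, and several requested messages.
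- **Large classes (Theorem 2).** With zero error and a public list of labels, a quantum answer can be exponentially shorter than every classical one. For a fixed number $N\ge3$ of message values and constant side information densities, the download is logarithmic in the class sizes up to density $1/N$ and linear above it.
- **Hamming graphs (Theorem 3).** For fixed length and distance, we determine the order of growth of the quantum chromatic number in the alphabet size.

The main new tool is a converse that needs no assignment of demands. We attach to every set of messages a projection expressing that the set can be guessed. These projections need not commute, but recovery forces a linear relation among them, and a polynomial degree argument extracts the bound from that relation.

Several ingredients are borrowed. The guessing bound (4) is a form of the bounds of Nayak and of Nayak and Salzman [8], [9]. The degree argument uses Minsky–Papert symmetrization [19]. The states in our scheme have the same inner products as an orthogonal representation of Hamming graphs due to Cao *et al.* [11]. We add a measurement that extracts a new message from them. For bits with $\mu_i=2k_i$, the hidden matching protocol [10] would also accomplish this task.

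### A. Notation

We write $[a]=\{1,\dots,a\}$. For a vector $w$ and an index set $Z$, $w_Z$ is the restriction of $w$ to $Z$. The adjoint of an operator $a$ is $a^*$, and $a\le b$ means that $b-a$ is positive semidefinite. A state is a positive semidefinite operator of trace one. Projections are orthogonal. The Hamming graph $H(\mu,N,j)$ has as vertices the words of length $\mu$ over $N$ symbols, two words being adjacent when they differ in exactly $j$ positions.

## II. Definitions and Problem Statement

### A. System Model

The server stores $f$ independent messages, each uniform on $\mathbb F_q^L$. We put $N=q^L$, identify a message with an element of $\mathbb Z_N$, and write $w\in\mathbb Z_N^f$ for the database. The index set $[f]$ is partitioned into classes $\mathcal M_1,\dots,\mathcal M_\Gamma$ of sizes $\mu_1,\dots,\mu_\Gamma$.

Let $\mathscr S$ be the collection of sets $S\subseteq[f]$ with $|S\cap\mathcal M_i|=k_i$ for all $i$. The numbers $k_i$ are not private. The pair $(V,S)$ is uniform on $[\Gamma]\times\mathscr S$. The user holds $w_S$ and wants any $\lambda\ge1$ messages indexed by $\mathcal M_V\setminus S$. We assume $\mu_i\ge k_i+\lambda$ and define

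$$\rho_i=\min\{k_i+\lambda,\ \mu_i-k_i\},\qquad \rho=\sum_{i=1}^{\Gamma}\rho_i .$$

When decoding, the user is allowed to know which positions her messages occupy. The maximum distance separable (MDS) scheme of [1] needs the same information. It can be supplied by a list of labels that does not depend on $w$, and we do not charge for this list. This convention only strengthens our lower bounds, and the list has negligible cost in Theorem 1. For the scheme of Theorem 2 it is a real assumption, namely that the catalog is public.

### B. Problem Statement

The user sends a classical query $Q$. The triple $(Q,V,S)$ is independent of the database and of any shared quantum state. Privacy requires

$$I(V,S;Q)=0. \tag{1}$$

The server returns one answer, whose dimension (or alphabet size) $d_Q$ may depend on the query. We distinguish three models.

| Model | Answer | Entanglement between server and user |
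|---|---|---|
| $\mathrm Q$ | quantum | none |
| $\mathrm{EC}$ | classical | any finite-dimensional state |
| $\mathrm{EQ}$ | quantum | any finite-dimensional state |

The user then performs a measurement that depends on $(Q,V,S,w_S)$ and outputs $\lambda$ indices with a value for each. Her private randomness is absorbed into this measurement. Since she sends nothing further, (1) makes the server's entire view independent of $(V,S)$.

The error probability $\varepsilon$ is the probability that the output is not a list of $\lambda$ distinct indices in $\mathcal M_V\setminus S$ with their correct values. The indices may be random and may depend on $w$, as in very pliable index coding [6].

**Definition 1 (Rate and Capacity).** The download cost is $D=\mathbb E[\log_q d_Q]$, and the rate is $\lambda L/D$. The capacity of a model is the supremum of limiting rates over sequences of protocols with $L\to\infty$ and $\varepsilon\to0$, all other parameters being fixed.

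## III. Main Results: Quantum Single-Server PPIR-USI

**Theorem 1.** *Fix $\Gamma$, $\lambda$, and $\{\mu_i,k_i\}$ with $\mu_i\ge k_i+\lambda$. There is a constant $c\in(0,1)$, depending only on these numbers, such that every protocol in model $\mathrm Q$ or $\mathrm{EC}$ with $\varepsilon\le c$ satisfies*

$$D\ \ge\ \Bigl(1-\frac{\varepsilon}{c}\Bigr)\Bigl(\rho L-\log_q\frac1c\Bigr). \tag{2}$$

*In model $\mathrm{EQ}$, the same bound holds for $2D$. The capacities are*

$$C_{\mathrm Q}=C_{\mathrm{EC}}=\frac{\lambda}{\sum_{i}\min\{k_i+\lambda,\mu_i-k_i\}},\qquad C_{\mathrm{EQ}}=2C_{\mathrm Q}.$$

The converse is proved in Section IV and achievability in Section V.

**Remark 1.** Classical protocols belong to model $\mathrm{EC}$. Hence linearity is not needed in [1, Thm. 1], and the multi-message rate in [1, Rem. 4] is optimal for one desired class. The constant $c$ comes from a compactness argument and is not explicit. It does not depend on $L$, $q$, or the amount of entanglement.

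The next theorem shows that $c$ must depend on the class sizes.

**Theorem 2.** *Let $\lambda=1$, $\varepsilon=0$, and $N=q^L$, with the list of labels public.*

1. *If $\mu_i\ge k_iN$ for all $i$, there is a protocol in model $\mathrm Q$ with*
$$D=\sum_{i=1}^\Gamma\log_q\bigl((N-1)\mu_i+1\bigr)\ \le\ \Gamma L+\sum_{i=1}^\Gamma\log_q\mu_i. \tag{3}$$
2. *If $N\ge3$ and $\mu_i=k_iN+1$ for all $i$, no protocol in model $\mathrm Q$ or $\mathrm{EC}$ has a smaller cost.*
3. *If $N\ge 3$ and $1/N+\delta\le k_i/\mu_i\le1-\delta$ for some $i$ and some $\delta>0$, every protocol in model $\mathrm Q$ or $\mathrm{EC}$ satisfies*
$$D\ln q\ \ge\ \delta^3\mu_i/4-\ln(\mu_i+1).$$
*In model $\mathrm{EQ}$, the same bound holds for $2D$.*

Part 1 is proved in Section V, and parts 2 and 3 in Appendix C.

**Remark 2.** Consider any classical zero-error protocol without entanglement. Fix the query and all messages outside class $i$. Two databases that agree in exactly $k_i$ positions of that class have no common correct output for a user who holds those positions. The answers therefore give a proper coloring of $H(\mu_i,N,\mu_i-k_i)$. This leads to two comparisons, in which $\Gamma$ is fixed, $\mu_i=\mu$, and $k_i=k$.

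- *Short messages.* Fix $N\ge3$ and $\alpha\in(0,1)$, and let $k=\lfloor\alpha\mu\rfloor$ with $\mu\to\infty$. By [13, Thm. 1.10], independent sets of this graph have size at most $N^{(1-\gamma)\mu}$ for some $\gamma=\gamma(N,\alpha)>0$. The classical cost is thus $\Theta(\mu)$ for every $\alpha$. The quantum cost is $O(\log\mu)$ for $\alpha\le1/N$. For $\alpha>1/N$ it is $\Theta(\mu)$, even with entanglement.
- *Long messages.* Fix $k\ge1$, and let $\mu=kN+1$ with $L\to\infty$. The optimal rate in model $\mathrm Q$ tends to $1/(2\Gamma)$, whatever the value of $k$. The linear capacity of [1] is $1/((k+1)\Gamma)$. Moreover, by [14, Thm. 1.1], independent sets have size at most $N^{\mu-k-1}$ once $N$ and $\mu$ are large in terms of $k$. No classical protocol then has rate above $1/(k+1)$, so the quantum gain is unbounded in $k$.

These gains rely on zero error. Sending one random message from each class fails with probability only $k/\mu$.

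Finally, recall from [22] that a quantum $K$-coloring of a graph assigns to each vertex $w$ projections $P_{w,1},\dots,P_{w,K}$ on a common nonzero finite-dimensional space. They must sum to the identity and satisfy $P_{w,a}P_{w',a}=0$ for adjacent $w,w'$. The least such $K$ is the quantum chromatic number $\chi_{\mathrm q}$, which is at most the chromatic number.

**Theorem 3.** *Fix $1\le j\le\mu$ and let $e=\min\{j,\mu-j+1\}$. There is $c>0$ such that, for all $N\ge\max\{2,\mu\}$,*

$$cN^{e}\ \le\ \chi_{\mathrm q}\bigl(H(\mu,N,j)\bigr)\ \le\ (2N)^{e}.$$

The proof is in Appendix D.

**Remark 3.** Theorem 3 is a quantum counterpart, for codes, of the exponent in the forbidden intersection theorem of Frankl and Füredi [12]. Recent work on these quantum chromatic numbers [11], [18] uses the spectral lower bound of [16]. For fixed $\mu$ and $j$, that bound is only $\Theta(N)$, by the eigenvalue asymptotics in [15, Prop. 2.6].

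## IV. Converse Proof of Theorem 1

For a fixed query, let $\sigma_w$ be the state of everything the user has received, including her share of the entanglement. It acts on a finite-dimensional space $\mathcal H$. We show that she can guess $\rho$ messages, given all the others, with probability bounded away from zero.

A *field* is a function $w\mapsto a_w$ from databases to operators on $\mathcal H$. Fields form a Hilbert space under

$$\langle\phi,\phi'\rangle=\mathbb E_w\operatorname{Tr}\phi_w^*\phi'_w .$$

A field also acts on this space by pointwise left multiplication. The field $\psi_w=\sigma_w^{1/2}$ is a unit vector.

**Definition 2 (Guesser).** For $Z\subseteq[f]$, a *$Z$-guesser* is a field $a$ such that $\sum_{w_Z}a_w^*a_w\le I$ for every value of $w_{[f]\setminus Z}$.

A $Z$-guesser describes a measurement that guesses $w_Z$ from the other messages, with success probability $\|a\psi\|^2$. It satisfies $\|a_w\|\le1$, and it is also a $Y$-guesser for every $Y\subseteq Z$. If some state $\tau$ satisfies $\sigma_w\le K\tau$ for all $w$, then

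$$\|a\psi\|^2\le K\,\mathbb E_w\operatorname{Tr}(a_w^*a_w\tau)\le KN^{-|Z|}. \tag{4}$$

Call a pair $(T,R)$ *admissible* if $T=[f]\setminus S$ for some $S\in\mathscr S$ and, for some class $v$,

$$R\subseteq T\cap\mathcal M_v,\qquad |R|=\mu_v-k_v-\lambda+1 .$$

Any $\lambda$ indices in $T\cap\mathcal M_v$ then include one from $R$.

**Definition 3 (Resolved Pair).** An admissible pair $(T,R)$ is *$(\eta,\beta)$-resolved* if there are fields $b_m$ and $\phi_m$, $m\in R$, such that

- $b_m$ is a self-adjoint $\{m\}$-guesser that does not depend on $w_{T\setminus\{m\}}$;
- $\|\phi_m\|\le\beta$ and $\bigl\|\psi-\sum_{m\in R}b_m\phi_m\bigr\|\le\eta$.

The first lemma translates a protocol into these terms.

**Lemma 1.** *Fix a query whose answer has dimension $d$.*

1. *There is a state $\tau$ with $\sigma_w\le K\tau$ for all $w$, where $K=d$ in models $\mathrm Q$ and $\mathrm{EC}$, and $K=d^2$ in model $\mathrm{EQ}$.*
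2. *If, given this query, the error probability is at most $\eta^2$ for every $(v,S)$, then every admissible pair is $(\eta,1)$-resolved.*

The second lemma is the core of the converse.

**Lemma 2.** *Fix $\Gamma$, $\lambda$, $\{\mu_i,k_i\}$, and $\beta\ge1$. There is $c_0\in(0,1)$ with the following property, for every $N$, every $\mathcal H$, and every family of states $\sigma_w$. If all admissible pairs are $(c_0,\beta)$-resolved, then there are a set $Z$ with $|Z\cap\mathcal M_i|=\rho_i$ for all $i$ and a $Z$-guesser $a$ with $\|a\psi\|^2\ge c_0$.*

The lemmas are proved in Appendices A and B.

**Converse Proof:** Take $c_0$ from Lemma 2 with $\beta=1$, and put $c=c_0^2/(\Gamma|\mathscr S|)$. Call a query good if its conditional error probability is at most $c_0^2$ for every $(v,S)$. By (1), the pair $(V,S)$ remains uniform given the query. A query that is not good therefore has conditional error probability above $c$. Hence the query is good with probability at least $1-\varepsilon/c$.

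For a good query, Lemmas 1 and 2 together with (4) give $K\ge c_0N^\rho\ge cN^\rho$. Every query has $K\ge1$. Averaging $\log_qK$ over the query proves (2) and its version for model $\mathrm{EQ}$. Letting $L\to\infty$ and $\varepsilon\to0$ gives the upper bounds on the capacities. ∎

## V. Achievability of Theorems 1 and 2

For Theorem 1, we use the classical scheme of [1], viewing messages as elements of $\mathbb F_{q^L}$ with $q^L\ge\max_i\mu_i$. If $\rho_i=k_i+\lambda$, the server sends that many messages of class $i$. Otherwise it sends $\mu_i-k_i$ Vandermonde combinations of the class, from which the user solves for all her missing messages. This gives $D=\rho L$ with zero error. Superdense coding [21] halves the cost asymptotically in model $\mathrm{EQ}$.

We now describe the scheme for Theorem 2. It treats each class separately, so we drop the class index and write $n=\mu-k$ and $\omega=\exp(2\pi\mathrm i/N)$.

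**Quantum PPIR-USI Scheme:** The query is $\{k_i\}_{i\in[\Gamma]}$. For a class $\mathcal M$, the server uses the orthonormal vectors $|\star\rangle$ and $|m,z\rangle$, where $m\in\mathcal M$ and $z\in\mathbb Z_N\setminus\{0\}$. It sends

$$|\Psi_w\rangle=\frac1{\sqrt{Nn}}\Bigl(\sqrt{\mu-kN}\,|\star\rangle+\sum_{m\in\mathcal M}\sum_{z\ne0}\omega^{zw_m}|m,z\rangle\Bigr).$$

This is a unit vector, since $\mu-kN+\mu(N-1)=Nn$.

**Lemma 3.** *If $\mu_i\ge k_iN$ for all $i$, the scheme is private, has zero error, and has the download cost (3).*

*Proof:* **Recovery:** In the desired class, the user knows the vector

$$|u\rangle=\frac1{\sqrt n}\Bigl(\sqrt{\mu-kN}\,|\star\rangle+\sum_{m\in\mathcal M\cap S}\sum_{z\ne0}\omega^{zw_m}|m,z\rangle\Bigr).$$

It has norm one, since $\mu-kN+k(N-1)=n$, and it is orthogonal to every $|m,z\rangle$ with $m\notin S$. She adjoins new basis vectors $|m,0\rangle$. She then applies an isometry that fixes $|m,z\rangle$ for $m\notin S$ and $z\neq0$, and that sends $|u\rangle$ to $n^{-1/2}\sum_{m\in\mathcal M\setminus S}|m,0\rangle$. The state becomes

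$$\frac1{\sqrt n}\sum_{m\in\mathcal M\setminus S}|m\rangle\otimes\frac1{\sqrt N}\sum_{z\in\mathbb Z_N}\omega^{zw_m}|z\rangle .$$

Thus the amplitude on her known messages has supplied the missing zero frequency of every unknown message. Measuring the first register yields a uniformly random new index $m$. Measuring the second in the Fourier basis then yields $w_m$ with certainty.

**Privacy:** The query is the same for all $(V,S)$.

**Download Cost:** The state for class $i$ has dimension $(N-1)\mu_i+1\le N\mu_i$. ∎

## VI. Conclusion

We determined the capacity of one-round single-server PPIR-USI with classical queries and quantum resources. For fixed class sizes, the only gain is the factor of two from superdense coding. For classes of size at least $k_iq^L$ with a public catalog, interference turns side information into a decoding resource, and the zero-error gain can be exponential. Our results do not give the optimal download for all class sizes between these regimes. An explicit constant in Lemma 2 would be a first step in that direction.

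## Appendix A: Proof of Lemma 1

*Part 1.* In model $\mathrm Q$, we have $\sigma_w\le I$, so take $\tau=I/d$.

With entanglement, let $\tau_B$ be the reduced state of the user's share, which does not depend on $w$. Put $\tau=(I/d)\otimes\tau_B$. In model $\mathrm{EC}$,

$$\sigma_w=\sum_x|x\rangle\langle x|\otimes\sigma_{w,x},\qquad \sigma_{w,x}\ge0,\qquad \sum_x\sigma_{w,x}=\tau_B ,$$

so $\sigma_w\le d\tau$. In model $\mathrm{EQ}$, averaging $\sigma_w$ over conjugation by the $d^2$ Weyl operators on the answer gives $\tau$. One term of this average is $\sigma_w/d^2$, so $\sigma_w\le d^2\tau$.

*Part 2.* Let $(T,R)$ be admissible, and consider the user's measurement for the corresponding $(v,S)$. Every correct output contains an index in $R$. Let $E_{m,y}$ be the sum of the measurement operators (POVM elements) of the well-formed outputs whose least index in $R$ is $m$ and which report the value $y$ for it. These operators depend on $w$ only through $w_S$, and $\sum_{m,y}E_{m,y}\le I$.

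Set $b_m=E_{m,w_m}^{1/2}$ and $\phi_m=b_m\psi$. Then $b_m$ is as required in Definition 3, and $\|\phi_m\|\le1$. The field $E=\sum_mb_m^2$ satisfies $0\le E\le I$ and $\langle\psi,E\psi\rangle\ge1-\eta^2$. Therefore

$$\Bigl\|\psi-\sum_mb_m\phi_m\Bigr\|^2=\langle\psi,(I-E)^2\psi\rangle\le\langle\psi,(I-E)\psi\rangle\le\eta^2. \qquad ∎$$

## Appendix B: Proof of Lemma 2

Call $Z$ *full* if $|Z\cap\mathcal M_i|=\rho_i$ for all $i$. Suppose that the lemma is false. Then for every integer $\nu\ge2$ there is an instance, with its own $N$, $\mathcal H$, and $\psi^{(\nu)}$, in which

- all admissible pairs are $(1/\nu,\beta)$-resolved;
- $\|a\psi^{(\nu)}\|^2<1/\nu$ for every full $Z$ and every $Z$-guesser $a$.

**Step 1: Passing to a limit.** Fix a nonprincipal ultrafilter on the indices $\nu$. The limit along it exists for every bounded sequence of numbers and extends the ordinary limit. On norm-bounded sequences of fields, one field from each instance, define

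$$\langle\phi,\phi'\rangle=\lim_\nu\langle\phi^{(\nu)},\phi'^{(\nu)}\rangle .$$

Factoring out null sequences and completing gives a Hilbert space, the ultraproduct. A sequence of fields with uniformly bounded operator norms acts on this space termwise, and the action respects sums, products, and adjoints.

The sequence $(\psi^{(\nu)})$ defines a unit vector $\psi$. For each admissible pair, the fields of Definition 3 define self-adjoint operators $b_m$ and vectors $\phi_m$ with

$$\psi=\sum_{m\in R}b_m\phi_m. \tag{5}$$

Let $\mathcal J_Z$ be the set of operators defined by sequences of $Z$-guessers. Put

$$\mathcal K_Z=\bigcap_{a\in\mathcal J_Z}\ker a,$$

and let $F_Z$ be the projection onto $\mathcal K_Z^\perp$.

If $Y\subseteq Z$, then $\mathcal J_Z\subseteq\mathcal J_Y$, and so $\mathcal K_Y\subseteq\mathcal K_Z$. The identity belongs to $\mathcal J_\emptyset$. Hence

$$F_\emptyset=I,\qquad F_YF_Z=F_ZF_Y=F_Z\quad\text{for }Y\subseteq Z. \tag{6}$$

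By the choice of the instances,

$$F_Z\psi=0\quad\text{for every full }Z. \tag{7}$$

**Step 2: A linear relation.** We claim that, for every admissible $(T,R)$ and every $Z_0\subseteq T\setminus R$,

$$\sum_{Y\subseteq R}(-1)^{|Y|}F_{Z_0\cup Y}\,\psi=0. \tag{8}$$

Fix $m\in R$ and $Z\subseteq T\setminus\{m\}$, and write $b=b_m$ and $Z'=Z\cup\{m\}$. In each instance, $b$ does not depend on $w_Z$. So for any $Z$-guesser $a$,

$$\sum_{w_m}\sum_{w_Z}(ab)^*(ab)=\sum_{w_m}b\Bigl(\sum_{w_Z}a^*a\Bigr)b\le\sum_{w_m}b^2\le I .$$

Thus $ab\in\mathcal J_{Z'}$ for every $a\in\mathcal J_Z$, which gives $b\,\mathcal K_{Z'}\subseteq\mathcal K_Z$.

Since $\mathcal K_Z\subseteq\mathcal K_{Z'}$, the self-adjoint operator $b$ leaves $\mathcal K_Z$ invariant. It therefore commutes with $F_Z$. By (6),

$$b(F_Z-F_{Z'})=bF_Z(I-F_{Z'})=F_Z\,b\,(I-F_{Z'})=0 .$$

Taking adjoints gives $F_Zb_m=F_{Z\cup\{m\}}b_m$. Consequently, the terms of $\sum_{Y\subseteq R}(-1)^{|Y|}F_{Z_0\cup Y}\,b_m$ cancel in pairs $Y$, $Y\cup\{m\}$. This holds for every $m\in R$, so (5) yields (8).

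For a classical code, the guessable sets form a simplicial complex, and (8) says that a cone has reduced Euler characteristic zero. The relation is linear, so it needs no commutation between projections of incomparable sets.

**Step 3: A largest guessable set.** Among the sets $Z$ with $F_Z\psi\ne0$ and $|Z\cap\mathcal M_i|\le\rho_i$ for all $i$, choose one of maximum size. Such sets exist, since the empty set qualifies. By (7), some class $v$ has

$$\ell:=|Z\cap\mathcal M_v|<\rho_v .$$

Define

$$r=\max\{0,\ell-\lambda+1\},\qquad t=\mu_v-k_v-\lambda+1\ge1 .$$

Choose $A\subseteq Z\cap\mathcal M_v$ with $|A|=r$, and put $Z_0=Z\setminus A$ and $B=\mathcal M_v\setminus Z$. The inequality $\ell<\mu_v-k_v$ gives $r<t$, and the inequality $\ell<k_v+\lambda$ gives $t\le\mu_v-\ell$. That is,

$$r<t\le|B|. \tag{9}$$

For $Y,R\subseteq A\cup B$, let

$$c_Y=\frac{\langle F_Z\psi,\ F_{Z_0\cup Y}\psi\rangle}{\|F_Z\psi\|^2},\qquad p(R)=\sum_{Y\subseteq R}(-1)^{|Y|}c_Y .$$

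These numbers have three properties.

(a) *If $|Y|>r$, then $c_Y=0$.* Take $Y'\subseteq Y$ of size $r+1$. The set $Z_0\cup Y'$ is larger than $Z$, has $\ell+1\le\rho_v$ elements in class $v$, and equals $Z$ in the other classes. By maximality, $F_{Z_0\cup Y'}\psi=0$. Then $F_{Z_0\cup Y}\psi=0$ by (6).

(b) *We have $p(\emptyset)=1$, and $p(R)=0$ for nonempty $R\subseteq A$.* Indeed, (6) gives $c_Y=1$ for every $Y\subseteq A$.

(c) *If $|R|=t$, then $p(R)=0$.* The set $Z_0\cup R$ has $\ell-r+t\le\mu_v-k_v$ elements in class $v$, and at most $\rho_i\le\mu_i-k_i$ in every other class $i$. It is therefore contained in a set $T$ for which $(T,R)$ is admissible. Since $Z_0\cap R=\emptyset$, relation (8) applies.

**Step 4: Counting roots.** Let $P(x,y)$ be the average of $p(R)$ over all $R$ with $|R\cap A|=x$ and $|R\cap B|=y$. By (a),

$$P(x,y)=\sum_{|Y|\le r}(-1)^{|Y|}c_Y\,\frac{\binom{x}{|Y\cap A|}}{\binom{r}{|Y\cap A|}}\cdot\frac{\binom{y}{|Y\cap B|}}{\binom{|B|}{|Y\cap B|}} .$$

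This formula extends $P$ to a polynomial of total degree at most $r$.

By (9) and (c), the polynomial $P(x,t-x)$ vanishes at $x=0,1,\dots,r$. It therefore vanishes identically, and in particular $P(t,0)=0$.

By (b), the polynomial $P(x,0)$ also vanishes at $x=1,\dots,r$. Since $t>r$, it has $r+1$ distinct roots and is identically zero. This contradicts $P(0,0)=1$. ∎

## Appendix C: Proof of the Lower Bounds in Theorem 2

We use a product form of the spectral bound [16]. For one class, the resulting value in part 2 is the quantum chromatic number found in [11]. Estimates related to part 3 appear in [17], [18].

Let $A_i$ be the adjacency matrix of $H(\mu_i,N,\mu_i-k_i)$ divided by its degree. Suppose that its eigenvalues are at least $-\eta_i$, where $\eta_i>0$. We claim that, for every query of a zero-error protocol, the number $K$ of Lemma 1 satisfies

$$K\ge\prod_{i=1}^\Gamma\Bigl(1+\frac1{\eta_i}\Bigr). \tag{10}$$

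The matrix

$$M=\bigotimes_i\frac{\eta_iI+A_i}{1+\eta_i}$$

is symmetric, stochastic, and positive semidefinite. Suppose that $w\ne w'$ and $M(w,w')\ne0$. Then the two databases agree in at least $k_i$ positions of each class $i$, and in exactly $k_v$ positions of some class $v$. Choose $S\in\mathscr S$ inside their agreement set. By (1), the query also occurs for the user $(v,S)$. She applies the same measurement to $\sigma_w$ and $\sigma_{w'}$, and no output is correct for both. Their support projections $\Pi_w$ and $\Pi_{w'}$ are therefore orthogonal.

Let $u_w$ be $\Pi_w\tau^{1/2}$ normalized in the Hilbert–Schmidt norm. Then $\langle u_w,u_{w'}\rangle=0$ for the pairs above, and

$$\langle\tau^{1/2},u_w\rangle=(\operatorname{Tr}\Pi_w\tau)^{1/2}\ge K^{-1/2}.$$

The matrix $M$ dominates the projection onto constant vectors, so

$$\prod_i\frac{\eta_i}{1+\eta_i}=N^{-f}\sum_{w,w'}M(w,w')\langle u_w,u_{w'}\rangle\ge\|\mathbb E_wu_w\|^2\ge\frac1K .$$

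This proves (10).

Now drop the class index and put $j=\mu-k$. The characters of $\mathbb Z_N^\mu$ show that the eigenvalues of $A$ are

$$e_s=\mathbb E_T\Bigl[\Bigl(\frac{-1}{N-1}\Bigr)^{|T\cap[s]|}\Bigr],\qquad 0\le s\le\mu,$$

where $T$ is a uniform $j$-subset of $[\mu]$. In particular, $e_0=1$ and $e_1=(Nk-\mu)/((N-1)\mu)$.

*Part 2.* For $N\ge3$ and $j\ge\mu-(\mu-1)/N$, the least eigenvalue is $e_1$ [15, Thm. 1.4]. If $\mu=kN+1$, this condition holds and $e_1=-1/((N-1)\mu)$. Then (10) gives $K\ge\prod_i((N-1)\mu_i+1)$, which matches (3).

*Part 3.* The Krawtchouk recurrence [15, Prop. 2.1] reads

$$(N-1)(\mu-s)e_{s+1}=\bigl(Nk-\mu-(N-2)s\bigr)e_s-s\,e_{s-1}.$$

We have $Nk-\mu\ge N\delta\mu$, so $e_1\ge\delta e_0$. Suppose that $1\le s\le\delta^2\mu/2$ and $e_s\ge\delta e_{s-1}/2>0$. The right-hand side is then at least

$$(N\delta\mu-Ns/\delta)\,e_s\ge N\delta\mu\, e_s/2,$$

so $e_{s+1}\ge\delta e_s/2$. By induction, $e_s$ can be negative only if $s>\delta^2\mu/2$.

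The set $T$ is a binomial random subset of density $j/\mu\ge\delta$, conditioned on having size $j$. This event has probability at least $1/(\mu+1)$, because $j$ is the most likely size. For $N\ge3$ and $s>\delta^2\mu/2$, it follows that

$$|e_s|\le\mathbb E_T\,2^{-|T\cap[s]|}\le(\mu+1)(1-\delta/2)^s\le(\mu+1)\exp(-\delta^3\mu/4).$$

Use this value as $\eta_i$ in (10), and use the value $1$ for every other class. Taking logarithms and averaging over the query completes the proof. ∎

## Appendix D: Proof of Theorem 3

*Upper bound.* Coloring a word by its first $\mu-j+1$ symbols is proper. So is coloring it by its syndrome under a $j\times\mu$ Vandermonde matrix over a prime field of size between $N$ and $2N$. The better of the two uses at most $(2N)^e$ colors.

*Lower bound.* Given a quantum $K$-coloring on a space of dimension $h$, put

$$\Pi_w=\bigoplus_{a=1}^KP_{w,a},\qquad \sigma_w=\Pi_w/h .$$

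Each $\sigma_w$ is a state, and $\sigma_w\le K\tau$ for the maximally mixed state $\tau$. Adjacent words have orthogonal projections $\Pi_w$.

Take $\Gamma=\lambda=1$ and $k=\mu-j$, so that $\rho=e$. The admissible pairs are $(T,T)$ with $|T|=j$. By Lemma 2 and (4), it suffices to show that each of them is $(0,2^\mu)$-resolved. We use Douglas's lemma [20]: if $X^*X\le Y^*Y$, then $X=GY$ for some $G$ with $\|G\|\le1$.

Fix the symbols outside $T$, and write $x=w_T$ and $\Pi_x=\Pi_w$. For $U\subseteq T$, define

$$X_U:\bigoplus_x\mathcal H\to\bigoplus_{u\in\mathbb Z_N^U}\mathcal H,\qquad (g_x)_x\mapsto\Bigl(\sum_{x:\,x_U=u}\Pi_xg_x\Bigr)_u .$$

The $(x,x')$ block of $\sum_{U\subseteq T}(-1)^{|U|}X_U^*X_U$ is

$$\Pi_x\Pi_{x'}\prod_{m\in T}\bigl(1-\mathbf 1[x_m=x'_m]\bigr).$$

This is zero: either $x$ and $x'$ agree somewhere, or the two words are adjacent. Hence

$$X_\emptyset^*X_\emptyset\le\sum_{U\ne\emptyset}X_U^*X_U .$$

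Douglas's lemma now provides operators $G_{U,u}$ on $\mathcal H$ such that

$$\sum_{U\ne\emptyset}\sum_uG_{U,u}G_{U,u}^*\le I,\qquad \Pi_x=\sum_{U\ne\emptyset}G_{U,x_U}\Pi_x\quad\text{for all }x. \tag{11}$$

For $m\in T$, define

$$b_m=\Bigl(\sum_{U:\,\min U=m}\ \sum_{u:\,u_m=x_m}G_{U,u}G_{U,u}^*\Bigr)^{1/2}.$$

This field is self-adjoint and does not depend on $w_{T\setminus\{m\}}$. By (11), it is an $\{m\}$-guesser.

If $\min U=m$, then $G_{U,x_U}G_{U,x_U}^*\le b_m^2$. A second use of Douglas's lemma gives $G_{U,x_U}=b_mC_U$ for a field $C_U$ of contractions. Since $\psi_w=\Pi_w/\sqrt h$, the identity in (11) becomes

$$\psi=\sum_{m\in T}b_m\phi_m,\qquad \phi_m=\sum_{U:\,\min U=m}C_U\psi,\qquad\|\phi_m\|\le2^\mu .$$

Thus $(T,T)$ is $(0,2^\mu)$-resolved, and $K\ge c_0N^e$. ∎
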